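# The Optimal Cooling Exponent of Many Copies of a Markovian Quantum System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at what exponential rate $N$ identical $n$-level Markovian systems, each with its own fixed dissipation, can be cooled to a pure state when arbitrary Hamiltonians on the joint system are allowed. As $N\to\infty$, the optimal long-time rate converges to an explicit number $\beta$, the largest rate of decay into a common eigenvector of the Lindblad terms. Time-independent Hamiltonians suffice to approach this limit. It can be $n-1$ times the optimal rate of a single copy, and never more. For coolable systems, an invariant subspace condition decides whether $\beta$ is reached at finite $N$. The deficit is always $O(\log\log N/\log N)$, and this order is exact for a $\Lambda$-system with dephasing.

## I. INTRODUCTION

A Hamiltonian alone cannot purify a quantum state, so the speed of cooling is limited by the dissipation. Under fast unitary control the problem reduces to a control system on the eigenvalues of the state [1], [2]. Time-optimal solutions are known for the $\Lambda$-system [1], and for rank one qubit systems and the V-system [3]. In any dimension, a system is coolable if and only if its Lindblad terms have a common eigenvector that is not a common left eigenvector; see [2, Thm. 4.7], [3, Thm. IV.1] and the earlier stabilization theory in [4].

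This criterion does not say how fast a system can be cooled. We measure the margin by which it holds with a number $\beta$, and ask whether $\beta$ is an achievable cooling rate. For one system the answer is often no. Our main result is that it becomes yes, for every finite-dimensional Lindblad generator, in the limit of many copies cooled together. Purifying many copies at once can therefore have a better error exponent than purifying one, although no dissipation is shared between them. We allow Hamiltonians of arbitrary strength and range, and we take the long-time limit before the limit of many copies.

Ticozzi et al. [4] express the convergence rate for a given Hamiltonian as an eigenvalue and give qualitative design rules. The operator defining $\beta$ appears, through its Frobenius norm, in a speed limit of Liu and Nie for a fixed dark state [5]. Collective enhancement is known in the different problem of cooling the shared motion of trapped ions [6], [7]. To our knowledge, the many-copy exponent has not been determined before.

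Our construction uses two known ideas: averaging decay rates with a strong Hamiltonian, as in stabilization by rotation [8], and compressing entropy into a small register, as in algorithmic cooling [9].

### Outline

Sec. II defines the cooling exponents and $\beta$. Sec. III proves the speed limit, and Sec. IV gives a way to construct time-independent controls. Sec. V treats one and two copies. Sec. VI contains the main theorem, and Sec. VII shows that its error term cannot be improved in general.

## II. PRELIMINARIES

We work on $\mathbb C^n$ with $n\ge2$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_2$.

### A. Full and reduced control system

Fix a Kossakowski–Lindblad generator
$$-L(\rho)=-\mathrm i[H_0,\rho]+\sum_{k=1}^r\Big(V_k\rho V_k^*-\tfrac12\{V_k^*V_k,\rho\}\Big).$$
The full control system is
$$\dot\rho=-\mathrm i[H(t),\rho]-L(\rho),\tag{F}$$
where $H(t)$ is any locally integrable Hamiltonian.

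We use the following consequence of [2, Thm. 2.4, Cor. 2.5]. The ordered eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of a solution to (F) are absolutely continuous, and for almost every $t$ there is an orthonormal basis $U=(u_1,\dots,u_n)$ with
$$\dot\lambda_i=\sum_l(J_{il}\lambda_l-J_{li}\lambda_i),\qquad J_{il}=\sum_k|\langle u_i|V_k|u_l\rangle|^2.\tag{R}$$
The sum of all $J_{il}$ is $\Gamma:=\sum_k\|V_k\|_2^2$. In particular, positive eigenvalues stay positive. Throughout, $s=1-\lambda_1$.

### B. Cooling exponents

Let $\varepsilon(T)$ be the infimum of $s(T)$ over solutions to (F) starting at the maximally mixed state. The *cooling exponent* is
$$R(L)=\limsup_{T\to\infty}\frac1T\log\frac1{\varepsilon(T)}.$$
The *static cooling exponent* $R_0(L)$ is the supremum of all $\kappa\ge0$ for which some time-independent $H$, unit vector $\psi$ and constant $C$ satisfy
$$1-\langle\psi|\rho(t)|\psi\rangle\le Ce^{-\kappa t}$$
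for all $t\ge0$ and all initial states. Clearly $R_0\le R$.

For $N$ copies we write $L^{(N)}=\sum_{j=1}^NL_j$, where $L_j$ is $L$ acting on the $j$-th factor, or *site*, of $(\mathbb C^n)^{\otimes N}$. The controls may act on all sites jointly.

### C. The rate $\beta$

For a unit vector $u$ put $P_u^\perp=\mathbb 1-|u\rangle\langle u|$ and
$$B_u=\sum_kP_u^\perp V_k^*|u\rangle\langle u|V_kP_u^\perp,\qquad v(u)=\sum_k\|P_u^\perp V_ku\|^2 .$$
These describe the flow into and out of $u$. By (R),
$$\dot s=\lambda_1v(u_1)-\sum_{l\ge2}J_{1l}\lambda_l,\qquad J_{1l}=\langle u_l|B_{u_1}|u_l\rangle\quad(l\ge2).\tag{1}$$
We have $v(\psi)=0$ exactly when $\psi$ is a common eigenvector of the $V_k$. In that case we write $W_k=V_k-\langle\psi|V_k|\psi\rangle$, so that
$$W_k\psi=0,\qquad B_\psi=\sum_kW_k^*|\psi\rangle\langle\psi|W_k.$$
Define
$$\beta(L)=\max\{\|B_\psi\|:\psi\text{ is a common unit eigenvector of the }V_k\},$$
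with $\beta=0$ if there is none. The coolability criterion quoted above says that $L$ is coolable if and only if $\beta>0$.

We call a coolable system *non-branching* if there are a common unit eigenvector $\psi$ and a subspace $0\ne\mathcal F\subseteq\ker(B_\psi-\beta)$ such that $\mathbb C\psi\oplus\mathcal F$ is invariant under all $V_k$. Otherwise we call it *branching*. Every coolable qubit is non-branching.

## III. SPEED LIMIT

The following observation turns differential inequalities into bounds on $R$.

**Lemma III.1.** Let $\kappa\ge0$, $s_*\in(0,\frac12]$ and $c_1,c_2>0$. Let $G$ be a smooth function of positive spectra with $c_1s\le G\le c_2s$. Suppose that along every solution starting at $\mathbb 1/n$ we have $\dot G\ge-\kappa G$ at almost all times with $s\le s_*$. Then $R\le\kappa$.

*Proof.* We have $s(0)\ge s_*$. If $s(T)<s_*$, integrating from the last time before $T$ at which $s=s_*$ gives $s(T)\ge(c_1/c_2)s_*e^{-\kappa T}$. ∎

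**Proposition III.2.** Every system satisfies $R\le\beta$. Every branching system satisfies $R<\beta$.

*Proof.* Fix $\eta>0$. The function $v$ is positive on the compact set where $\|B_u\|\ge\beta+\eta$. Hence there is $K\ge1$ with
$$\|B_u\|\le\beta+\eta+Kv(u)\quad\text{for all unit vectors }u.\tag{2}$$
For $s\le1/(1+K)$, equations (1) and (2) give $\dot s\ge-(\beta+\eta)s$. Lemma III.1 now proves the first claim.

Suppose the system is branching, so that $n\ge3$. Put $o_k=\sum_{l\le k<i}J_{il}$. Then $o_1=v(u_1)$, $o_n=0$, and $o_k=0$ exactly when $u_1,\dots,u_k$ span an invariant subspace.

For $k\ge2$, no basis can have $o_1=o_k=0$ and $J_{1l}\ge\beta$ for all $2\le l\le k$, since $u_2,\dots,u_k$ would span an admissible $\mathcal F$. By compactness there is $c\in(0,\beta]$ such that, whenever $o_1\le c$ and $k\ge2$,
$$o_k\ge c\quad\text{or}\quad J_{1l}\le\beta-c\ \text{ for some }2\le l\le k.\tag{3}$$

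The tails $s_k=\sum_{i>k}\lambda_i$ satisfy $\dot s_k\ge o_k\lambda_k-\Gamma\lambda_{k+1}$. Define
$$G=s+\sum_{k=2}^{n-1}\theta_ks_k,\qquad\theta_k=\theta(\Gamma/c)^k,$$
with $\theta>0$ so small that $\Gamma\sum_k\theta_k\le c/2$. As $c\le\beta\le\Gamma$, we have $\sum_k\theta_k\le\frac12$ and $s\le G\le2s$. Take $\eta=c\theta_2/(2n-2)$ in (2), and let $s$ be sufficiently small.

If $o_1>c$, then $\dot G\ge c\lambda_1-\Gamma s-cs/2\ge0$.

If $o_1\le c$, let $l\ge2$ be the first index with $J_{1l}\le\beta-c$. It exists by (3) with $k=n$, and (3) also gives $o_k\ge c$ for $2\le k<l$. Therefore
$$\dot G\ge-(\beta+\eta)s+c\lambda_l+\sum_{2\le k<l}c\theta_k\lambda_k-\sum_{k=2}^{n-1}\Gamma\theta_k\lambda_{k+1}.$$
The negative terms with $k+1<l$ cancel against positive ones, because $\Gamma\theta_k=c\theta_{k+1}$. The others total at most $c\lambda_l/2$ in absolute value. Whether $l=2$ or $l>2$, this leaves
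$$\dot G\ge-(\beta+\eta)s+c\theta_2\lambda_2\ge-(\beta-\eta)G,$$
where we used $\lambda_2\ge s/(n-1)$. Lemma III.1 gives $R\le\beta-\eta$. ∎

## IV. TIME-INDEPENDENT CONTROLS

Fix a common unit eigenvector $\psi$ and put
$$\mathcal D(X)=\sum_k\Big(W_k^*XW_k-\tfrac12\{W_k^*W_k,X\}\Big).$$
The next lemma shows that a Lyapunov inequality needs to hold only on average over subspaces of our choice, which we call *blocks*. It is an operator version of stabilization by rotation [8].

**Lemma IV.1.** Let $\Pi_a$ be nonzero, mutually orthogonal projections with sum $P_\psi^\perp$. Let $X=\sum_ax_a\Pi_a$ with $x_a>0$, and suppose that
$$\operatorname{tr}(\Pi_a\mathcal D(X))\le-\kappa\,x_a\operatorname{tr}\Pi_a\quad\text{for all }a.\tag{4}$$
Then for every $\kappa'<\kappa$ there is a time-independent Hamiltonian such that, for all initial states,
$$1-\langle\psi|\rho(t)|\psi\rangle\le2\,\frac{\max_ax_a}{\min_ax_a}\,e^{-\kappa't}.$$
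In particular $R_0\ge\kappa$.

*Proof.* Replacing $V_k$ by $W_k$ changes only the Hamiltonian part of $L$, which the control can cancel. So we may realize the Heisenberg generator $\mathrm i\omega[D,\cdot]+\mathcal D$ for any Hermitian $D$ and $\omega>0$.

The operator $Y=\mathcal D(X)+\kappa'X$ annihilates $\psi$, and $\operatorname{tr}(\Pi_aY)<0$. In each block choose an orthonormal basis in which $\Pi_aY\Pi_a$ has constant diagonal, for instance the Fourier transform of an eigenbasis. In the resulting basis of $\psi^\perp$, the diagonal part $Y_{\rm d}$ of $Y$ is negative definite.

Let $D$ be diagonal in this basis with distinct entries $D_i$, and let $D\psi=0$. Define a Hermitian $Z$ supported on $\psi^\perp$ by $Z_{ii}=0$ and $Z_{il}=\mathrm iY_{il}/(D_i-D_l)$. Then $[D,X]=0$ and $\mathrm i[D,Z]=Y_{\rm d}-Y$. For $X_\omega=X+Z/\omega$ we obtain
$$\mathrm i\omega[D,X_\omega]+\mathcal D(X_\omega)+\kappa'X_\omega=Y_{\rm d}+\frac{\mathcal D(Z)+\kappa'Z}{\omega}.$$
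The right-hand side annihilates $\psi$, so it is negative semidefinite for large $\omega$. Thus $e^{\kappa't}\operatorname{tr}(X_\omega\rho(t))$ is non-increasing. The claim follows because $X_\omega\psi=0$ and $X_\omega\to X$ as $\omega\to\infty$. ∎

To check (4), we split the blocks into orthogonal subspaces called *cells*. Let $x(\mathcal C)$ be the value of $X$ on the cell $\mathcal C$, and count $\mathbb C\psi$ as a cell of value $0$. With $P_{\mathcal C}$ the projection onto $\mathcal C$, define transition rates
$$q(\mathcal C\to\mathcal C')=\frac1{\dim\mathcal C}\sum_k\|P_{\mathcal C'}W_kP_{\mathcal C}\|_2^2.$$
Then
$$\frac{\operatorname{tr}(P_{\mathcal C}\mathcal D(X))}{\dim\mathcal C}=\sum_{\mathcal C'}q(\mathcal C\to\mathcal C')\big(x(\mathcal C')-x(\mathcal C)\big).$$
We call this number the *drift* of $\mathcal C$. Condition (4) says that in each block the average drift, weighted by dimension, is at most $-\kappa x_a$.

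## V. WARM-UP: ONE AND TWO COPIES

**Proposition V.1.** For every common unit eigenvector $\psi$,
$$\frac{\operatorname{tr}B_\psi}{n-1}\le R_0\le R\le\min\Big(\beta,\frac\Gamma{n-1}\Big).$$
In particular $R_0\ge\beta/(n-1)$, and $R_0=R=\beta$ for a qubit.

*Proof.* For the lower bound, apply Lemma IV.1 with the single block $\psi^\perp$. By (R) we have $\frac d{dt}\sum_i\log\lambda_i\ge-\Gamma$. Since $\prod_i\lambda_i\le s^{n-1}$, this gives $R\le\Gamma/(n-1)$. The bound $R\le\beta$ is Proposition III.2. ∎

**Example V.2.** The $n$-level V-system has Lindblad terms $\sqrt{\gamma_k}|0\rangle\langle k|$ for $1\le k\le n-1$, with $\gamma_k\ge0$. Proposition V.1 gives
$$R_0=R=\frac1{n-1}\sum_k\gamma_k,\qquad\text{whereas}\qquad\beta=\max_k\gamma_k.$$
If only one rate is nonzero, then $\beta=(n-1)R$.

Take $n=3$ and $(\gamma_1,\gamma_2)=(1,0)$, so that $R=\frac12$. For two copies, use the blocks spanned by
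$$\{10,01,20\},\qquad\{11,21,02,22\},\qquad\{12\},$$
with values $1$, $9$ and $27$. Their average drifts are $-\frac23$, $-6$ and $-18$. Hence $R_0(L^{(2)})\ge\frac23$, so two copies already have a larger exponent than one.

For a single copy, time-dependent control can be much better than static control.

**Proposition V.3.** Let $n\ge4$ and $\alpha>0$. Take the Lindblad terms $|0\rangle\langle1|$ and $\sqrt{\alpha\tau_x}|x\rangle\langle y|$ for $x,y\in\{2,3\}$, where $\tau_2=\frac23$ and $\tau_3=\frac13$. Then
$$R_0\le\frac2{n-1},\qquad\liminf_{\alpha\to\infty}R\ge\frac12.$$

*Proof.* We may take $H_0=0$. Suppose a static $H$ drives all states to $\psi$ at a rate larger than $\kappa>0$. Since $|\psi\rangle\langle\psi|$ is stationary, $v(\psi)=0$. This forces $\psi\perp|1\rangle,|2\rangle,|3\rangle$, and then $H$ commutes with $P_\psi^\perp$.

Start at $\rho(0)=P_\psi^\perp/(n-1)$ and put $\sigma=\int_0^\infty e^{\kappa t}P_\psi^\perp\rho(t)P_\psi^\perp\,dt$. This operator is positive definite on $\psi^\perp$. Write $Q=|2\rangle\langle2|+|3\rangle\langle3|$ and $\tau=\sum_x\tau_x|x\rangle\langle x|$. Integrating (F) and dropping a positive semidefinite term gives, on $\psi^\perp$,
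$$-\mathrm i[H,\sigma]+\alpha\operatorname{tr}(Q\sigma)\tau-\tfrac12\{\alpha Q+|1\rangle\langle1|,\sigma\}+\kappa\sigma<0.$$
Let $f$ run through an orthonormal eigenbasis of $\sigma$ on $\psi^\perp$, with eigenvalues $\mu_f$. Let $Q_f,\tau_f,b_f$ be the expectations of $Q,\tau,|1\rangle\langle1|$ in $f$. Then
$$(\alpha Q_f+b_f-\kappa)\mu_f>\alpha\tau_f\operatorname{tr}(Q\sigma).$$
Choose $w_f\in[\frac13,\frac23]$ with $\tau_f=w_fQ_f$. It follows that
$$\frac{Q_f\mu_f}{\operatorname{tr}(Q\sigma)}\ge\tau_f-\frac{w_f(b_f-\kappa)}\alpha.$$
For $Q_f>0$ this uses $1/(1+z)\ge1-z$ for $z>-1$, and for $Q_f=0$ it uses $b_f>\kappa$. Summing over $f$ gives $\kappa\sum_fw_f\le\sum_fw_fb_f\le\frac23$. Hence $\kappa\le2/(n-1)$.

For the second claim we keep the state diagonal and permute the $n-1$ populations outside $|0\rangle$. For $1\le i\le n-2$, arrangement $i$ places populations $i$ and $i+1$ on $|2\rangle$ and $|3\rangle$. Arrangement $n-2$ also places population $1$ on $|1\rangle$. Use this last arrangement for a fraction $1-\eta$ of the time, and let the others share the rest equally.

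By the Trotter formula, rapid switching approximates the evolution generated by $\alpha A-\operatorname{diag}(d)$ arbitrarily well at any fixed time. Here $d\ge0$, $d_1\ge1-\eta$, and $A$ generates an irreducible Markov chain with stationary distribution $\pi_i\propto2^{-i}$. By first-order perturbation of the simple eigenvalue $0$ of $A$, the leading eigenvalue of $\alpha A-\operatorname{diag}(d)$ tends to $-\sum_id_i\pi_i\le-(1-\eta)/2$ as $\alpha\to\infty$. Finally let $\eta\to0$. ∎

## VI. OPTIMAL COOLING OF MANY COPIES

Both $\beta/R$ and $R/R_0$ can thus be of order $n$. For many copies both gaps close.

**Theorem VI.1.** Let $L$ be coolable and let $\beta=\beta(L)$.

(i) For every $N$ we have $R_0(L^{(N)})\le R(L^{(N)})\le\beta$.

(ii) Let $\psi$ be a common unit eigenvector with $\|B_\psi\|=\beta$, and put $\Omega=\psi^{\otimes N}$. There is a constant $C$ such that, for all sufficiently large $N$, some time-independent Hamiltonian achieves
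$$1-\langle\Omega|\rho(t)|\Omega\rangle\le CN^{2n-2}\exp\Big[-\Big(\beta-C\frac{\log\log N}{\log N}\Big)t\Big]$$
for all $t\ge0$ and all initial states. Consequently
$$\lim_{N\to\infty}R_0(L^{(N)})=\lim_{N\to\infty}R(L^{(N)})=\beta.$$

(iii) If $L$ is non-branching, then $R_0(L^{(N)})=R(L^{(N)})=\beta$ for all sufficiently large $N$. If $L$ is branching, then $R(L^{(N)})<\beta$ for every $N$.

The proof occupies the next three subsections.

### A. Upper bounds

The common eigenvectors for $N$ copies can be entangled, but this does not help.

**Lemma VI.2.** We have $\beta(L^{(N)})=\beta(L)$. If $L^{(N)}$ is non-branching, then so is $L$.

*Proof.* Let $\Psi$ be a common unit eigenvector for $L^{(N)}$, with shifted Lindblad terms $W_k^{(j)}$ at site $j$. Let $Q_j$ be the projection at site $j$ onto the orthogonal complement of $\bigcap_k\ker W_k^{(j)}$. Thus $Q_j\Psi=0$ and $W_k^{(j)}=W_k^{(j)}Q_j$.

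For $z\in\mathbb C^r$ define $T_jz=\sum_kz_kW_k^{(j)*}\Psi$, so that $B_\Psi=\sum_jT_jT_j^*$. On the range of $T_j$, the projection $Q_j$ is the identity and every other $Q_i$ vanishes. These ranges are therefore orthogonal, and $\|B_\Psi\|=\max_j\|T_j\|^2$.

Fix $j$ and take a Schmidt decomposition $\Psi=\sum_a\sqrt{p_a}\,\psi_a\otimes\varphi_a$ between site $j$ and the rest, with $p_a>0$. Each $\psi_a$ is annihilated by all $W_k^{(j)}$. With $S_az=\sum_kz_kW_k^{(j)*}\psi_a$ we have $B_{\psi_a}=S_aS_a^*$, and
$$\|T_jz\|^2=\sum_ap_a\|S_az\|^2\le\beta\|z\|^2.\tag{5}$$
Hence $\beta(L^{(N)})\le\beta$. Product vectors give equality.

Now let $\Psi$ and $\mathcal F$ witness that $L^{(N)}$ is non-branching. Then $\mathcal F\subseteq\bigoplus_j\ker(T_jT_j^*-\beta)$, and $Q_j$ selects the $j$-th summand. Choose $j$ with $\mathcal F'=Q_j\mathcal F\ne0$. For $f\in\mathcal F$ we can write
$$W_k^{(j)}Q_jf=W_k^{(j)}f=\zeta\Psi+f',\qquad\zeta\in\mathbb C,\ f'\in\mathcal F.$$
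For $i\ne j$, the projection $Q_i$ annihilates the left-hand side and $\Psi$. So $f'=Q_jf'\in\mathcal F'$, and $\mathbb C\Psi\oplus\mathcal F'$ is invariant under the $W_k^{(j)}$.

Contracting the other sites with $\langle\varphi_1|$ maps this space onto a subspace of $\mathbb C^n$ that is invariant under all $V_k$ and contains $\psi_1$. Each nonzero element of $\mathcal F'$ is $T_jz$ for some $z$ with equality in (5). Equality forces $\|S_1z\|^2=\beta\|z\|^2$. Its image $\sqrt{p_1}S_1z$ is therefore a nonzero element of $\ker(B_{\psi_1}-\beta)$. Thus $L$ is non-branching. ∎

Applying Proposition III.2 to $L^{(N)}$ now proves (i) and the second statement of (iii).

### B. Construction of the Hamiltonian

For $n=2$, use on each site the Hamiltonian from Proposition V.1. A union bound gives error at most $2Ne^{-\kappa t}$ for any prescribed $\kappa<\beta$. This proves (ii) and (iii), so assume $n\ge3$.

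The plan is to keep most of the remaining error in the single excitations that decay at rate $\beta$. There are about $N$ of these, so their block can absorb $o(N)$ other states at little cost. A register of $O(\log N)$ sites supplies those states, together with polynomially many rapidly decaying ones. Every other slow state shares a block with rapidly decaying register states, and the register returns its population to the first block.

All implied constants below depend only on $L$, and $N$ is large.

*1) Excitations.* Put $m=n-1$, $p=2m$ and $c=\operatorname{tr}B_\psi/m$, so that $pc\ge2\beta$. For $I\subseteq\{1,\dots,N\}$, let $\mathcal H_I$ be the tensor product of $\psi^\perp$ at the sites in $I$ and $\mathbb C\psi$ elsewhere. It has dimension $m^{|I|}$. Since $W_k\psi=0$, the only nonzero rates between distinct such spaces are
$$q(\mathcal H_I\to\mathcal H_{I\setminus\{j\}})=c,\qquad j\in I.\tag{6}$$

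*2) The register.* Let $M=\lceil p\log_2(nN)\rceil$ and $A=\{1,\dots,M\}$. *Level* $k$ of the register is the sum of the $\mathcal H_I$ with $I\subseteq A$ and $|I|=k$. Its dimension is $d_k=\binom Mkm^k$, and
$$d_{k+1}\ge2d_k\quad\text{whenever }k+1\le M/2.$$
Let $k_1$ be the least index with $d_{k_1}\ge mN$. Then $k_1\le\lceil\log_2(mN)\rceil\le M/2$.

For a lower bound on $k_1$, fix $\xi\in(0,1)$ with $m\xi M\le\frac12\log N$ for all large $N$. Then
$$N\xi^{k_1}\le d_{k_1}\xi^{k_1}\le(1+m\xi)^M\le\sqrt N,$$
so $k_1=\Theta(\log N)$. Put $k_0=k_1-1-\lceil\log_2\log N\rceil$. The levels $1,\dots,k_0$ have total dimension
$$D_0\le2d_{k_0}\le\frac{2d_{k_1-1}}{\log N}\le\frac{2mN}{\log N}.\tag{7}$$

Set $y_k=1$ for $1\le k\le k_0$ and $y_k=\binom kp/\binom{k_0}p$ for $k>k_0$. Then
$$k(y_k-y_{k-1})=py_k\quad\text{for }k>k_0.\tag{8}$$
Since $k_0$ and $M$ are both of order $\log N$, we have $y_M=O(1)$ and
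$$y_{k_1}=\prod_{k=k_0+1}^{k_1}\Big(1-\frac pk\Big)^{-1}=1+O\Big(\frac{\log\log N}{\log N}\Big).\tag{9}$$

*3) Cells.* Choose a unit vector $b\in\ker(B_\psi-\beta)$. Let $b_j\in\mathcal H_{\{j\}}$ be the vector with $b$ at site $j$. We split $\Omega^\perp$ into the following cells.

| Type | Cell | Value $x$ | Upper bound on the drift |
|---|---|---|---|
| (a) | $\mathbb Cb_j$, $j\notin A$ | $1$ | $-\beta+\Gamma(y_{k_1}-1)$ |
| (b) | $\mathcal H_{\{j\}}\ominus\mathbb Cb_j$, $j\notin A$ | $y_{k_1}$ | $0$ |
| (c) | $\mathcal H_I$, $I\subseteq A$, $1\le\lvert I\rvert\le k_0$ | $1$ | $0$ |
| (d) | $\mathcal H_I$, $I\subseteq A$, $\lvert I\rvert>k_0$ | $y_{\lvert I\rvert}$ | $-2\beta x$ |
| (e) | $\mathcal H_I$, $I\not\subseteq A$, $2\le\lvert I\rvert\le p$ | $y_M$ | $0$ |
| (f) | $\mathcal H_I$, $I\not\subseteq A$, $\lvert I\rvert>p$ | $y_M\binom{\lvert I\rvert}p$ | $-2\beta x$ |

Here $\Gamma$ refers to a single copy. We verify the last column.

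A cell of type (a) decays to $\Omega$ at rate $\beta$. Its only other transition is to the type (b) cell at the same site, at rate at most $\Gamma$. Cells of types (b), (c) and (e) have transitions only to cells of equal or smaller value.

For type (d), equations (6) and (8) give drift $-pcx\le-2\beta x$. A cell of type (f) with $|I|=k$ has total exit rate $ck$, and each target has value at most $y_M\binom{k-1}p=(1-p/k)x$. Its drift is again at most $-pcx$.

*4) Blocks.* Join all cells of type (b) with level $k_1$. They have the same value, and their total dimension is at most $mN\le d_{k_1}$.

Join all cells of type (e) with level $M$. Again the values agree, and their total dimension is at most
$$(1+mN)^p\le(nN)^p\le2^M\le d_M.$$
In both blocks at least half of the dimension has drift at most $-2\beta x$, and the rest has non-positive drift. So (4) holds with $\kappa=\beta$. Each remaining cell of type (d) or (f) forms its own block and also satisfies (4) with $\kappa=\beta$.

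The last block consists of all cells of types (a) and (c). By (7) and (9) it satisfies (4) with
$$\kappa=\frac{N-M}{N-M+D_0}\big(\beta-\Gamma(y_{k_1}-1)\big)=\beta-O\Big(\frac{\log\log N}{\log N}\Big).$$
All values lie between $1$ and $y_M\binom Np=O(N^{2n-2})$. Lemma IV.1, with $\kappa'=\kappa-1/N$, proves (ii).

### C. Non-branching systems

Let $\psi$ and $\mathcal F$ witness that $L$ is non-branching. We make two changes to the construction.

First, use $\mathcal F$ in place of $\mathbb Cb$ in types (a) and (b), omitting zero-dimensional cells. Give the type (a) cells the value $\frac13$. By invariance they decay only to $\Omega$, at rate $\beta$. Each can therefore be its own block, satisfying (4) with $\kappa=\beta$.

Second, for distinct $i,j\notin A$, split $\mathcal H_{\{i,j\}}$ into $\mathcal F\otimes\mathcal F$ and its orthogonal complement. The complement remains of type (e). The new cell $\mathcal F\otimes\mathcal F$ receives the value $1$. It decays only to two cells of type (a), each at rate $\beta$, so its drift is $-\frac43\beta$.

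The drift bounds for types (b)–(f) hold for the same reasons as before. Join the new cells with those of type (c). The new cells have total dimension at least $\binom{N-M}2$, which exceeds $3D_0$ for large $N$. So this block also satisfies (4) with $\kappa=\beta$.

Lemma IV.1 gives $R_0(L^{(N)})\ge\beta$. This completes the proof of Theorem VI.1. ∎

### D. Examples

For a single Lindblad term, $\|B_\psi\|=\|W^*\psi\|^2=\langle\psi|[V,V^*]|\psi\rangle$. Theorem VI.1 then takes the following form.

**Corollary VI.3.** For a single non-normal Lindblad term $V$,
$$\lim_{N\to\infty}R(L^{(N)})=\max\{\langle\psi|[V,V^*]|\psi\rangle:\psi\text{ is a unit eigenvector of }V\}.$$

The table compares the one-copy exponents of the systems solved in [1], [3] with their many-copy limits. Here $0\le\nu<1$ and $\gamma_1,\gamma_2>0$. The one-copy entry for the $\Lambda$-system is read off from [1, Eq. (21)].

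| System | $R(L)$ | $\beta$ | Reached at finite $N$? |
|---|---|---|---|
| Qubit, $V=\begin{pmatrix}0&1\\ \nu&0\end{pmatrix}$ | $(1-\nu)^2$ | $(1-\nu)^2$ | yes |
| V-system | $\frac12(\gamma_1+\gamma_2)$ | $\max(\gamma_1,\gamma_2)$ | yes |
| $\Lambda$-system | $\frac12\max(\gamma_1,\gamma_2)$ | $\max(\gamma_1,\gamma_2)$ | no |

The $\Lambda$-system is branching because $\mathcal F$ would have to be spanned by the excited state, and an invariant subspace containing that state contains both ground states. The spin-spin system $V=\sigma_-\otimes\mathbb 1$ of [3] is non-branching with $\beta=1$, so sufficiently many copies of it have exponent exactly $1$.

## VII. SPEED OF CONVERGENCE

The error term in Theorem VI.1 cannot be improved in general. Consider the $\Lambda$-system with dephasing on the basis $|0\rangle,|1\rangle,|e\rangle$, with $H_0=0$ and Lindblad terms
$$|0\rangle\langle e|,\qquad|1\rangle\langle e|,\qquad\sqrt2\,|0\rangle\langle0|,\qquad\sqrt2\,|1\rangle\langle1|.\tag{10}$$
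Its common eigenvectors are the multiples of $|0\rangle$ and of $|1\rangle$, and $\beta=1$.

**Theorem VII.1.** For the system (10), both $1-R(L^{(N)})$ and $1-R_0(L^{(N)})$ are $\Theta(\log\log N/\log N)$.

The proof rests on a bound for the rate of entropy loss. Let $S$ be the von Neumann entropy. For a positive definite state $\rho$ of $N$ sites put
$$E_j(\rho)=-\operatorname{tr}(L_j(\rho)\log\rho),\qquad E=\sum_jE_j.$$
In an eigenbasis of $\rho$ we have $E=\sum_{i,l}J_{il}\lambda_l\log(\lambda_i/\lambda_l)$.

**Lemma VII.2.** Let $0<g\le\frac1{10}$ and $\delta=(5g)^{1/g}$. For the system (10), every positive definite state of $N$ sites satisfies
$$E(\rho)\le(1-g)S(\rho)+N\delta.$$

*Proof.* *One site, diagonal states.* Put $h(x)=x\log(1/x)$. Let $x$ be the population of $|e\rangle$, and let $y\le\frac12$ be the smaller ground state population. Then $E\le h(x)+x\log(y/x)$ and $S\ge h(x)+h(y)$. It suffices to show
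$$gh(x)+x\log(y/x)\le(1-g)h(y)+\delta.\tag{11}$$
If $y<5gx$, the left-hand side is at most $gx\log(\delta/x)\le\delta$.

If $y\ge5gx$, concavity gives
$$h(y)\ge\min\{h(5gx),h(\tfrac12)\}\ge5gh(x).$$
Also $x\log(y/x)\le y/\mathrm e\le\frac35h(y)$, because $h(y)\ge y\log2$. The left-hand side of (11) is then at most $\frac45h(y)$, which proves (11).

*Many sites, diagonal states.* We use the usual conditioning argument, as in [10]. Let $X_1,\dots,X_N$ be the levels of the sites, distributed according to $\rho$. Applying the one-site bound conditionally on the other sites gives
$$E_j\le(1-g)S(X_j\mid X_i,\ i\ne j)+\delta.$$
By the chain rule, these conditional entropies sum to at most $S(\rho)$.

*General states.* Let $\Delta_j$ be complete dephasing of site $j$. We need two inequalities. The first is
$$E_j(\rho)\le E_j(\Delta_i\rho)\quad\text{for }i\ne j.\tag{12}$$
To see this, take a Stinespring dilation of $e^{-tL_j}$. Then $S(\rho)-S(e^{-tL_j}\rho)$ is the conditional entropy of the environment given the $N$ sites. By strong subadditivity [11], it does not decrease when $\Delta_i$ is applied. Dividing by $t$ and letting $t\to0$ gives (12).

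The second is
$$E_j(\rho)\le E_j(\Delta_j\rho)-2\big(S(\Delta_j\rho)-S(\rho)\big).\tag{13}$$
Indeed, (10) gives $-L_j=2(\Phi_j-\mathrm{id})$ for a channel $\Phi_j=\Delta_j\Phi_j\Delta_j$. Hence
$$E_j(\rho)=2S(\rho)+2\operatorname{tr}\big(\Phi_j(\Delta_j\rho)\,\Delta_j(\log\rho)\big).$$
The operator Jensen inequality $\Delta_j(\log\rho)\le\log(\Delta_j\rho)$ [12] yields (13).

Put $\rho_j=\Delta_1\cdots\Delta_j\rho$ and $\rho_0=\rho$. Using (12), then (13), then (12) again,
$$E_j(\rho)\le E_j(\rho_{j-1})\le E_j(\rho_N)-2\big(S(\rho_j)-S(\rho_{j-1})\big).$$
Summing over $j$ and applying the diagonal case to $\rho_N$ gives
$$E(\rho)\le(1-g)S(\rho_N)+N\delta-2\big(S(\rho_N)-S(\rho)\big).$$
The lemma follows since $S(\rho_N)\ge S(\rho)$. ∎

*Proof of Theorem VII.1.* By Theorem VI.1 it remains to bound $R(L^{(N)})$ from above. Take $g=\log\log N/(4\log N)$. Then $\delta=N^{-4+o(1)}$, so $N(N+1)\delta\le1$ for large $N$.

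The term $N\delta$ makes Lemma VII.2 too weak for nearly pure states. We therefore apply it to an auxiliary state with a smaller leading eigenvalue. Given a solution with eigenvalues $\lambda$, put
$$\mu=(Ns,\lambda_2,\dots,\lambda_{3^N}),\qquad z_i=\log\frac{Ns}{\mu_i},\qquad G=\sum_{i\ge2}\lambda_iz_i.$$
Then $z_1=0$, all $z_i\ge0$, and $s\log N\le G\le s\log(N3^N)$. Regard $G$ as a function of $(\lambda_i)_{i\ge2}$, with $s$ their sum. Its partial derivatives are the $z_i$, so (R) gives
$$\dot G=\sum_{i,l}J_{il}\lambda_l(z_i-z_l).$$

Suppose $s\le1/(N+1)$, so that $\lambda_1\ge\mu_1$. The terms with $l=1$ are non-negative, and replacing $\lambda$ by $\mu$ can only decrease the sum. Let $\rho'$ be the state with eigenvalues $\mu_i/((N+1)s)$ in the basis $U$ of (R). Then
$$\dot G\ge-(N+1)s\,E(\rho').$$
Moreover,
$$(N+1)s\,S(\rho')=G+(N+1)s\log(1+1/N)\le G+2s.$$
Lemma VII.2 now yields
$$\dot G\ge-(1-g)G-3s\ge-\Big(1-g+\frac3{\log N}\Big)G.$$
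By Lemma III.1,
$$R(L^{(N)})\le1-\frac{\log\log N-12}{4\log N}$$
for all sufficiently large $N$. ∎

## VIII. CONCLUSION

The algebraic criterion for coolability has a quantitative counterpart: $\beta$ is the optimal long-time cooling exponent in the limit of many jointly controlled copies. In this limit, time-dependent control offers no advantage in the exponent, although for one copy it can gain a factor of order $n$. A coolable system reaches $\beta$ at finite $N$ exactly when it is non-branching.

We proved that the order $\log\log N/\log N$ is sharp only for the system (10). Whether it is sharp for every branching system, including the $\Lambda$-system without dephasing, remains open. Our Hamiltonians are also strong and non-local, and we do not know how much of the gain survives with bounded local interactions.

## REFERENCES

[1] S. E. Sklarz, D. J. Tannor, and N. Khaneja, "Optimal control of quantum dissipative dynamics: Analytic solution for cooling the three-level Λ system," *Phys. Rev. A*, vol. 69, 053408, 2004; arXiv:quant-ph/0402143.

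[2] E. Malvetti, F. vom Ende, G. Dirr, and T. Schulte-Herbrüggen, "Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control," arXiv:2308.00561.

[3] E. Malvetti, "Provably time-optimal cooling of Markovian quantum systems," arXiv:2403.05285.

[4] F. Ticozzi, R. Lucchese, P. Cappellaro, and L. Viola, "Hamiltonian control of quantum dynamical semigroups: Stabilization and convergence speed," *IEEE Trans. Autom. Control*, vol. 57, 2012; arXiv:1101.2452.

[5] J. Liu and H. Nie, "Initial-state-dependent quantum speed limit for dissipative state preparation: Framework and optimization," arXiv:2303.12967.

[6] M. M. Khan et al., "Many-body effects in dark-state laser cooling," arXiv:2601.09180.

[7] I. Vybornyi et al., "Collective enhancement in sideband cooling of ion crystals," arXiv:2606.21374.

[8] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," TU Ilmenau, Preprint M 05/18, 2005.

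[9] P. O. Boykin, T. Mor, V. Roychowdhury, F. Vatan, and R. Vrijen, "Algorithmic cooling and scalable NMR quantum computers," *Proc. Natl. Acad. Sci. USA*, vol. 99, pp. 3388–3393, 2002.

[10] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, pp. 769–772, 1973.

[11] E. H. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, vol. 14, pp. 1938–1941, 1973.

[12] C. Davis, "A Schwarz inequality for convex operator functions," *Proc. Amer. Math. Soc.*, vol. 8, pp. 42–44, 1957.
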